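# Honest adaptive confidence balls for functional interactions under multiplicative heredity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the functional linear model with interactions of Feng, Zhang and Tong (2021), each interaction coefficient is a multiplier times the product of two main-effect coefficients. We ask whether this relation allows the error of the fitted interactions to be certified from the data. We consider a fixed number of jointly Gaussian predictors with an unknown, non-degenerate covariance and polynomially decaying, separated eigenvalues. The main effects have a known minimal smoothness, and errors are measured in the prediction norm. When the multipliers have a known $\ell_2$ bound, we construct a confidence ball for the interactions that is honest over the whole model and shrinks at the minimax rate for every higher smoothness. No honest ball for a main effect can do this. For independent predictors, the radius is optimal up to a constant at every value of the main effects, in the worst case over the multipliers. When the multipliers are bounded only in $\ell_q$ with $q>2$, adaptation is possible over a finite range of smoothness. We determine the endpoint of this range, which decreases to the classical factor-of-two limit as $q\to\infty$.

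**Keywords** Functional linear model · Interaction effect · Heredity structure · Honest confidence set · Adaptation · Minimax rate

## 1 Introduction

Regression on several curves often calls for interaction terms (Yao and Müller, 2010; Fuchs et al., 2015; Usset et al., 2016). For a scalar response $Y$ and centred functional predictors $X_1,\dots,X_p$ on a compact interval, the model is

$$
Y=\alpha_0+\sum_{j=1}^p\int\beta_jX_j+F_\gamma(X)+\varepsilon,\qquad
F_\gamma(X)=\sum_{j<j'}\iint\gamma_{jj'}(x,y)X_j(x)X_{j'}(y)\,dx\,dy. \tag{1}
$$

Strong heredity requires $\gamma_{jj'}$ to vanish unless both of its parents $\beta_j$ and $\beta_{j'}$ are nonzero. Feng et al. (2021) enforced it by carrying the parametrization of Choi et al. (2010) over to principal component coordinates:

$$
\gamma_{jj',kl}=\alpha_{jj',kl}\,\beta_{jk}\,\beta_{j'l}. \tag{2}
$$

They penalized the Euclidean norms of the multipliers $\alpha_{jj'}$, and studied convergence rates and variable selection.

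Relation (2) says more than strong heredity. Once the multipliers are bounded, an interaction can be large only at frequencies where both parents are large. This suggests a question: can the main effects tell us how accurate the fitted interactions are? Formally, we seek a confidence ball that is *honest*, meaning that it has uniform coverage, and *adaptive*, meaning that its radius follows the estimation rate for the unknown smoothness.

These two requirements usually conflict. Over nested Sobolev-type classes, honest $L^2$ balls adapt up to twice the minimal smoothness and no further; see Li (1989), Baraud (2004), Cai and Low (2006), Robins and van der Vaart (2006) and Bull and Nickl (2013). Aronow and Lopatto (2026) established the same range for regression with an unknown rough design density. The standard way to obtain a wider range is to delete functions from the model, through separation (Bull and Nickl, 2013), self-similarity (Giné and Nickl, 2010; Nickl and Szabó, 2016) or polished tails (Szabó et al., 2015). A recent preprint (arXiv:2612.13856) considers an unrestricted target with possibly biased auxiliary data.

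For functional regression without interactions, Imaizumi and Kato (2019) and Babii (2020) constructed confidence bands. For scalar predictors, Ye and Yang (2019) derived minimax estimation rates under heredity. We are not aware of work that uses heredity to enlarge the range of honest adaptation.

In this paper, we show that (2) can remove the factor-of-two limit altogether. The limit arises because a rough function can hide much energy in many coefficients that lie below the noise level. With square-summable multipliers, the hidden part of an interaction is controlled by the *largest* hidden main-effect coefficient rather than by their total energy. That coefficient can be bounded at a nearly parametric rate.

Our results hold for Gaussian predictors under the conditions of Sect. 3, in the prediction norm, and with known bounds on the multipliers and on the roughness of the main effects.

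1. For $\ell_2$-bounded multipliers, one honest ball adapts to every smoothness, without logarithmic loss. For independent predictors, we determine the smallest possible radius at every value of the main effects, up to a constant and in the worst case over the multipliers.
2. For $\ell_q$-bounded multipliers with $q>2$, we find the endpoint of the range of adaptation, which is finite. Among these norms, only the one penalized by Feng et al. (2021) permits full adaptation.
3. The factor-of-two limit persists for the main effects. It also returns for the interactions if (2) is weakened to ordinary strong heredity, although the set of admissible kernels is unchanged.

Section 2 constructs the ball, Sect. 3 states its properties and the lower bounds, and Sect. 4 concludes. The proofs are in Appendices A and B.

## 2 Estimation methodology

### 2.1 Functional principal component analysis

Let $(\tau_{jk},\phi_{jk})_{k\ge1}$ be the eigenpairs of the covariance operator $\Sigma_j$ of $X_j$, with the eigenfunctions assumed complete. The coefficients in (2) are those of $\beta_j$ and $\gamma_{jj'}$ in the bases $\phi_{jk}$ and $\phi_{jk}\otimes\phi_{j'l}$. Write $v=(j,k)$ and $v'=(j',l)$, and let $\mathcal I$ be the set of pairs $(v,v')$ with $j<j'$. Define

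$$
\eta_v=\tau_v^{-1/2}\int X_j\phi_v,\qquad u_v=\tau_v^{1/2}\beta_v,\qquad \theta_{vv'}=(\tau_v\tau_{v'})^{1/2}\gamma_{vv'}.
$$

This standardization leaves the multipliers unchanged, so (1) and (2) become

$$
Y=\alpha_0+\sum_vu_v\eta_v+\sum_{\mathcal I}\theta_{vv'}\eta_v\eta_{v'}+\varepsilon,\qquad \theta_{vv'}=\alpha_{vv'}u_vu_{v'}. \tag{3}
$$

We write $u\otimes u$ for the array $(u_vu_{v'})$ indexed by $\mathcal I$, and $\|\cdot\|_r$ for the $\ell_r$ norm of an array. A set used as a subscript denotes restriction to that set.

The error of an estimator $\hat\gamma$ is measured by

$$
d^2(\hat\gamma,\gamma)=\operatorname{Var}\{F_{\hat\gamma}(X)-F_\gamma(X)\},
$$

where the variance is over a new copy of $X$. Fix $\delta\in(0,1/5]$. A *ball* is a pair of statistics $(\hat\gamma,\hat\rho)$. It is *honest* over a class $\mathcal P$ if, for all large $n$,

$$
\inf_{P\in\mathcal P}P\{d(\hat\gamma,\gamma)\le\hat\rho\}\ge1-\delta .
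$$

The centre and the radius are computed from the data, whereas $d$ depends on the law of $X$. Thus $\hat\rho$ certifies the prediction error of the fitted interaction term.

### 2.2 Construction of the confidence ball

We observe $2n$ independent copies of $(X,Y)$ and split them into halves. The construction uses bounds $|u_{jk}|\le Bk^{-s/2}$ and $\|\alpha\|_q\le R$, where $q\in[2,\infty]$. Define $r\in[2,\infty]$ by $1/r=1/2-1/q$, and set

$$
t=\sqrt{\log n/n},\qquad \lambda=C_1t .
$$

Let $N$ be the smallest integer such that $N\ge n^{1/(s-1)}$ and $N+1$ is a power of two.

**Step 1.** From the first half, compute the eigenpairs $(\hat\tau_v,\hat\phi_v)$ of $\hat\Sigma_j=n^{-1}\sum_iX_{ij}\otimes X_{ij}$ and the scores $\hat\eta_v=\hat\tau_v^{-1/2}\int X_j\hat\phi_v$, for $k\le N$. Regress $Y$ on these $pN$ scores, without an intercept. Let $\hat u$ be the coefficient vector, extended by zeros, and put

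$$
D=\{v:|\hat u_v|>2\lambda\},\qquad \tilde u=\hat u\,1_D .
$$

**Step 2.** Bound the undetected main effects. If $q=2$, set $H=3\lambda$.

If $q>2$, compute $\hat u'$ from the second half as in Step 1. Give each new eigenfunction the sign that makes its inner product with $\hat\phi_v$ nonnegative. For each block $I=\{j\}\times\{M,\dots,2M-1\}$, with $M=1,2,4,\dots,(N+1)/2$, put

$$
A_I=\min(3\lambda,BM^{-s/2}),\qquad
E_I=\min\Big\{MA_I^2,\ \big(2\hat u_I^\top\hat u_I'+6\lambda^2\sqrt M\big)_+\Big\}.
$$

Then set $H=\big(\sum_IA_I^{r-2}E_I\big)^{1/r}+\lambda$.

**Step 3.** Choose $S\subset\mathcal I\cap D^2$ to minimize

$$
Q(S)=|S|/n+\|(\tilde u\otimes\tilde u)_{\mathcal I\setminus S}\|_r^2 .
$$

**Step 4.** On the second half, regress $Y$ on an intercept and the products $\hat\eta_v\hat\eta_{v'}$, $(v,v')\in S$, formed with the eigenpairs of Step 1. Let $\hat\theta$ be the coefficients of the products. The centre $\hat\gamma_{jj'}$ is the sum of $\hat\theta_{vv'}(\hat\tau_v\hat\tau_{v'})^{-1/2}\hat\phi_v\otimes\hat\phi_{v'}$ over the pairs in $S$ that belong to $(j,j')$. The radius is given by

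$$
\hat\rho^2=C_2\big\{Q(S)+H^2(\|\tilde u\|_r+H)^2\big\}. \tag{4}
$$

### 2.3 Tuning constants and computation

The constants $C_1\ge1$ and $C_2$ depend only on $\delta$ and the constants in conditions (A1)–(A4) below. Step 3 is solved by sorting the products $|\tilde u_v\tilde u_{v'}|$. Apart from this sort, the procedure needs only eigendecompositions and at most three least squares fits.

## 3 Asymptotic properties

Fix $p\ge2$, $\sigma,B,R>0$, $a>1$ and $C_0>1$, with $C_0$ large enough for (A2) to be satisfiable. We use the following conditions.

**(A1)** The predictors are jointly Gaussian with mean zero, $\varepsilon\sim N(0,\sigma^2)$ is independent of them, and $|\alpha_0|\le B$. The infinite matrix $G=(E\eta_v\eta_{v'})$ satisfies $G\succeq C_0^{-1}\mathrm{Id}$.

**(A2)** For all $j$ and $k$, $C_0^{-1}k^{-a}\le\tau_{jk}\le C_0k^{-a}$ and $\tau_{jk}-\tau_{j,k+1}\ge C_0^{-1}k^{-a-1}$.

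**(A3)** For all $j$ and $k$, $|u_{jk}|\le Bk^{-s/2}$, where $s>\max(4,a+1)$.

**(A4)** Relation (2) holds with $\|\alpha\|_q\le R$, where $q\in[2,\infty]$.

Let $\mathcal P_q(s)$ be the class of distributions that satisfy (A1)–(A4). Throughout, $c$ and $C$ are positive constants that depend only on the fixed quantities.

Condition (A1) allows dependent predictors, and (A2) is the spacing condition of Hall and Horowitz (2007). Condition (A3) amounts to $|\beta_{jk}|\le Ck^{-b}$ with $s=a+2b$, so it covers the range $b>a+1/2$ of Feng et al. (2021). In (A4), $q=2$ corresponds to their penalty, and $q=\infty$ to the bounded multipliers used in their truncation argument.

Let $w_1\ge w_2\ge\cdots$ be the numbers $|u_vu_{v'}|$, $(v,v')\in\mathcal I$, in decreasing order, and define

$$
\Phi_n(u)=\min_{m\ge0}\Big\{\frac mn+w_{m+1}^2\Big\}+t^2(\|u\|_\infty+t)^2 . \tag{5}
$$

**Theorem 1** *For every $q\in[2,\infty]$, the constants $C_1$ and $C_2$ can be chosen so that the ball of Sect. 2.2 is honest over $\mathcal P_q(s)$. If $q=2$, then in addition*

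$$
\inf_{P\in\mathcal P_2(s)}P\{\hat\rho^2\le C\,\Phi_n(u)\}\to1 .
$$

For the lower bounds, fix any covariance with independent predictors that satisfies (A2), and take $\alpha_0=0$. Write $P_{u,\alpha}$ for the resulting distributions. All the lower bounds hold even if this covariance is known.

**Theorem 2** *Let $(\hat\gamma,\hat\rho)$ be any ball that is honest over $\mathcal P_2(s)$. For all large $n$, and simultaneously for every $u$ satisfying (A3),*

$$
\sup_{\|\alpha\|_2\le R}P_{u,\alpha}\{\hat\rho^2\ge c\,\Phi_n(u)\}\ge1/2 .
$$

Theorems 1 and 2 identify $\Phi_n(u)$ as the order of the smallest honest squared radius at $u$. Its first term is the usual order of the minimax risk over an ellipsoid (Donoho et al., 1990), and cannot be avoided even when $u$ is known. Its second term, which is at most $C\log n/n$, is the whole cost of honesty with unknown main effects. Some examples follow.

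| Main effects | Order of $\Phi_n(u)$ |
|---|---|
| $\lvert u_{jk}\rvert\asymp k^{-s'/2}$, $s'\ge s$ | $(\log n/n)^{s'/(s'+1)}$ |
| $\lvert u_{jk}\rvert\asymp e^{-k}$ | $(\log n)^2/n$ |
| fixed, nonzero, finitely supported | $\log n/n$ |
| $u=0$ | $(\log n/n)^2$ |

We next let $q$ vary. For $s'\ge s$, define

$$
\nu=\frac1{s'+2/q},\qquad \psi_n=n^{-1+\nu}(\log n)^{1-2\nu/q},\qquad
\kappa=\max\Big\{\frac{1/2-1/q}{s},\ \frac{1/2-2/q}{s-1/2}\Big\}.
$$

Let $P_0=P_{u,0}$, where $u_{21}=B$ and all other entries of $u$ vanish. This distribution belongs to every $\mathcal P_q(s')$.

**Theorem 3** *Let $q\in[2,\infty]$ and $s'\ge s$. The constants below may depend on $s'$.*

*(i) The ball of Sect. 2.2, which does not use $s'$, satisfies*

$$
\inf_{P\in\mathcal P_q(s')}P\{\hat\rho^2\le C(\psi_n+n^{-1+\kappa}\log^2n)\}\to1 .
$$

*(ii) Every estimator satisfies $\sup_{P\in\mathcal P_q(s')}P\{d^2(\hat\gamma,\gamma)\ge c\psi_n\}\ge9/10$ for large $n$.*

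*(iii) Every ball that is honest over $\mathcal P_q(s)$ satisfies $P_0\{\hat\rho^2\ge cn^{-1+\kappa}\}\ge1/2$ for large $n$.*

When $s=s'$ we have $\kappa<\nu$. Hence Theorem 1 and parts (i) and (ii) show that $\psi_n$ is the minimax rate for $d^2$, in probability, over $\mathcal P_q(s')$. Say that a ball *adapts to* $s'$ if $\hat\rho^2\le C\psi_n$ with probability tending to one, uniformly over $\mathcal P_q(s')$. Comparing $\kappa$ with $\nu$ gives the following result.

**Corollary 1** *Define*

$$
s^*(q)=\begin{cases}\infty,&q=2,\\[2pt] \dfrac{2qs}{q-2}-\dfrac2q,&2<q\le4s+2,\\[8pt] \dfrac{q(2s-1)}{q-4}-\dfrac2q,&4s+2\le q<\infty,\\[8pt] 2s-1,&q=\infty.\end{cases}
$$

*The ball of Sect. 2.2 adapts to every $s'\in[s,s^*(q))$. No ball that is honest over $\mathcal P_q(s)$ adapts to any $s'>s^*(q)$.*

The Sobolev-type smoothness of $u$ is $(s-1)/2$, so $s^*(\infty)=2s-1$ is the classical factor-of-two limit. Every finite $q$ exceeds it. The formula changes at $q=4s+2$ because the least favourable hidden main effect changes from sparse to dense.

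Unlike self-similarity, (A4) deletes no kernel from the usual smoothness scale. As $u$ and $\alpha$ vary over $\mathcal P_2(s)$, the array $\theta$ fills the whole ellipsoid

$$
\sum_{\mathcal I}(kl)^s\theta_{vv'}^2\le R^2B^4 . \tag{6}
$$

The gain comes from the coupling between $\theta$ and $u$. The last theorem confirms this, and also shows that the target and the loss matter.

**Theorem 4** *Each of the following holds for large $n$.*

*(i) A ball for $\beta_1$, with squared distance $\operatorname{Var}\int(\hat\beta_1-\beta_1)X_1$, that is honest over $\mathcal P_2(s)$ satisfies $P_0\{\hat\rho^2\ge cn^{-1+1/(2s-1)}\}\ge1/2$. Yet $\beta_1$ can be estimated over $\mathcal P_2(s')$ with squared error $O_p(n^{-1+1/s'}\log n)$.*

*(ii) Replace (A4) by (6) together with ordinary strong heredity. A ball for $\gamma$ that is honest over this class has $\hat\rho^2\ge cn^{-1+1/(2s+1)}$ with probability at least $1/2$ under $P_{u,0}$, where $u_{11}=u_{21}=B$ and the other entries vanish.*

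*(iii) A ball for $\gamma_{12}$ in the unweighted $L^2$ norm that is honest over $\mathcal P_2(s)$ satisfies $P_0\{\hat\rho^2\ge cn^{-1+a/s}\}\ge1/2$.*

By (i), honest adaptation fails for the main effects beyond $2s-1$, in the same model in which it never fails for their interactions. By (ii), under ordinary strong heredity the rate $\psi_n$ for $q=2$ cannot be certified beyond $2s$.

## 4 Conclusion

Under multiplicative heredity with a known $\ell_2$ bound on the multipliers, the prediction error of the interactions can be certified at the minimax rate for every smoothness. For $\ell_q$ bounds, the range of adaptation ends at $s^*(q)$.

Several questions remain. At $s'=s^*(q)$, our bounds agree only up to logarithmic factors. The constants $C_1$ and $C_2$ are conservative, and we have not studied their calibration in finite samples. We have also assumed fully observed Gaussian curves and a fixed number of predictors.

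## Appendix A: Proofs of theorems

Lemmas 1–6 are in Appendix B. All $o(1)$ terms are uniform over the class under consideration. Put $\Lambda_v=Ctk\log(ek)$ for $v=(j,k)$. Since $s>4$,

$$
\sum_v\Lambda_v|u_v|\le Ct,\qquad N^{3/2}t\log n\to0,\qquad \sum_{j}\sum_{k>N}u_{jk}^2\le C/n. \tag{A.1}
$$

The diagonal blocks of $G$ are identities, so $\|G\|_{\rm op}\le p$. The variance formula for Gaussian quadratic forms then gives

$$
\operatorname{Var}\Big(\sum_{\mathcal I}x_{vv'}\eta_v\eta_{v'}\Big)\le p^2\|x\|_2^2 . \tag{A.2}
$$

For independent predictors, this variance equals $\|x\|_2^2$.

### A.1 Proof of Theorem 1

Changing the sign of an estimated eigenfunction does not change $(\hat\gamma,\hat\rho)$, so we use the signs of Lemma 2. Condition on a first half for which Lemma 2 applies and $\|\hat u-u\|_\infty\le\lambda$. By Lemma 4, this has probability $1-o(1)$. For $v\in D$ we then have

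$$
|u_v|>\lambda,\qquad |u_v|\le\tfrac32|\tilde u_v|,\qquad|\tilde u_v|\le2|u_v| . \tag{A.3}
$$

By (A3), $|D|\le Cn^{1/s}$. Therefore $(|S|+1)^2/n\le Cn^{4/s-1}\to0$.

Let $f=\alpha_0+F_\gamma$, and let $\hat f$ be the function fitted in Step 4. Let $\Pi$ be the $L^2(P)$ projection onto the span $V$ of the regressors in that step. The variable $Y-f$ is linear in centred Gaussian variables, whereas the elements of $V$ are even. Hence $\Pi Y=\Pi f$, and

$$
d(\hat\gamma,\gamma)\le\operatorname{sd}(\hat f-\Pi f)+\operatorname{sd}(f-\Pi f).
$$

*Stochastic error.* The first term vanishes if $S$ is empty. Otherwise, take an orthonormal basis $g_1,\dots,g_m$ of $V$, where $m\le2|S|$. Let $\hat\Gamma$ be its empirical Gram matrix on the second half, and let $\hat b$ be the vector of empirical means of $g_i(Y-\Pi f)$. The coordinates of $\hat f-\Pi f$ are $\hat\Gamma^{-1}\hat b$.

The variables $g_i$ and $Y-\Pi f$ have degree at most two and bounded $L^2$ norms, so their fourth moments are bounded by hypercontractivity. Thus

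$$
E\|\hat\Gamma-\mathrm{Id}\|_F^2\le Cm^2/n=o(1),\qquad E\|\hat b\|_2^2\le Cm/n .
$$

By Markov's inequality, $\operatorname{sd}(\hat f-\Pi f)\le C\sqrt{|S|/n}$ with conditional probability at least $1-\delta/2-o(1)$.

*Approximation error.* Since $V$ contains the constants,

$$
\operatorname{sd}(f-\Pi f)\le\operatorname{sd}\Big(F_\gamma-\sum_S\theta_{vv'}\hat\eta_v\hat\eta_{v'}\Big).
$$

By Lemma 2, $\hat\eta_v-\eta_v$ is a combination of the scores of predictor $j$, with a coefficient vector of Euclidean norm at most $\Lambda_v$. Expanding the products and using (A.2), we bound the right side by a constant times

$$
\|\theta_{\mathcal I\setminus S}\|_2+\sum_v\Lambda_v\big(\|\theta_{v\cdot}\|_2+\|\theta_{\cdot v}\|_2\big)+\sum_{\mathcal I}\Lambda_v\Lambda_{v'}|\theta_{vv'}| .
$$

By Hölder's inequality and (A4), the first term is at most $R\|(u\otimes u)_{\mathcal I\setminus S}\|_r$. Likewise, $\|\theta_{v\cdot}\|_2$ and $\|\theta_{\cdot v}\|_2$ are at most $R|u_v|\|u\|_r$, and $|\theta_{vv'}|\le R|u_vu_{v'}|$. With (A.1), this gives

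$$
\operatorname{sd}(f-\Pi f)\le C\big\{\|(u\otimes u)_{\mathcal I\setminus S}\|_r+t(\|u\|_r+t)\big\}.
$$

*Coverage.* By Lemma 4, $\|u1_{D^c}\|_r\le H$ with probability $1-o(1)$. Splitting $u=u1_D+u1_{D^c}$ and using (A.3), we obtain

$$
\|(u\otimes u)_{\mathcal I\setminus S}\|_r\le\tfrac94\|(\tilde u\otimes\tilde u)_{\mathcal I\setminus S}\|_r+2H\|u\|_r,\qquad \|u\|_r\le\tfrac32\|\tilde u\|_r+H .
$$

Also $t\le H$. Hence, for large $C_2$, we have $d(\hat\gamma,\gamma)\le\hat\rho$ with probability at least $1-\delta/2-o(1)$.

*Radius.* We have $|\tilde u|\le2|u|$ entrywise, and intersecting a set with $D^2$ cannot increase $Q$. Therefore, with probability $1-o(1)$,

$$
\hat\rho^2\le C\min_{S'\subset\mathcal I}\Big\{\frac{|S'|}n+\|(u\otimes u)_{\mathcal I\setminus S'}\|_r^2\Big\}+CH^2(\|u\|_r+H)^2 . \tag{A.4}
$$

If $q=2$, then $r=\infty$ and $H=3C_1t$, so the right side is at most $C\Phi_n(u)$. ∎

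### A.2 Proof of Theorem 2

It suffices to prove the bound for each of the two terms in (5).

For the first term, let $m$ be the smallest nonnegative integer with $w_{m+1}^2\le(m+1)/n$. Apply Lemma 5 with $m+1$ coordinates and, if $m\ge1$, with $m$ coordinates. This gives the lower bounds $cw_{m+1}^2$ and $cm/n$ for $d^2(\hat\gamma,\gamma)$, each with probability at least $9/10$ at some $\alpha$. By honesty, the larger of them also bounds $\hat\rho^2$ from below with probability at least $9/10-\delta$.

For the second term, put $\mu=c_1t$ and $M=\lfloor n^{1/(2s)}\rfloor$. For large $n$, we have $\mu\le Bk^{-s/2}$ for all $k\le M$. To *raise* a coordinate of $u$ means to move it by at most $\mu$ so that its absolute value becomes $\mu$, if it was smaller. For each $k\le M$, define an alternative to $P_{u,0}$ as follows.

- If $\|u\|_\infty\ge\mu$, let $v^*$ attain the maximum, and fix a predictor $j$ other than that of $v^*$. Raise $u_{jk}$, and give the product $\eta_{jk}\eta_{v^*}$ the coefficient $R\mu\|u\|_\infty$.
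- If $\|u\|_\infty<\mu$, raise $u_{1k}$ and $u_{2k}$, and give the product $\eta_{1k}\eta_{2k}$ the coefficient $R\mu^2$.

Each alternative has one nonzero multiplier, of absolute value at most $R$, and so lies in $\mathcal P_2(s)$. Its interaction is at distance $R\mu\max(\|u\|_\infty,\mu)$ from zero. The changes $h_k$ in the regression function are orthogonal and satisfy $\|h_k\|_{L^2}^2\le C\mu^2$.

Choose $k$ uniformly. The expectation in (B.4) is at most $1+n^{Cc_1^2}/M$, which tends to one for small $c_1$. Also $n\mu^2t\to0$. Lemma 6 now gives $P_{u,0}\{\hat\rho\ge ct(\|u\|_\infty+t)\}\ge1/2$, uniformly in $u$. ∎

### A.3 Proof of Theorem 3

Let $K=\{n/(\log n)^{2/q}\}^\nu$, let $S_K$ be the set of pairs in $\mathcal I$ with $kl\le K$, and put $m=|S_K|$. Then

$$
m\asymp K\log K,\qquad K^{-s'}m^{-2/q}\asymp1/n,\qquad m/n\asymp\psi_n . \tag{A.5}
$$

*Part (i).* On $\mathcal P_q(s')$, summing over $kl>K$ gives

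$$
\|(u\otimes u)_{\mathcal I\setminus S_K}\|_r^2\le CK^{-s'}m^{2/r}\le Cm/n,
$$

because $2/r=1-2/q$. So the minimum in (A.4) is at most $C\psi_n$. Since $\|u\|_r\le C$, it remains to show that

$$
H^2\le C(\psi_n+n^{-1+\kappa}\log^2n).
$$

This is clear for $q=2$. For $q>2$, Lemma 4 gives

$$
E_I\le C\min(Mt^2,M^{1-s'})+C\min(MA_I^2,t^2\sqrt M).
$$

We bound the contributions of these two terms to $\sum_IA_I^{r-2}E_I$.

The first contributes at most $Ct^{r-2/s'}$, by $A_I\le Ct$ and summation of geometric series over dyadic $M$. Since $2/(rs')=(1-2/q)/s'\le\nu$, the $(2/r)$th power of this bound is at most $Ct^{2-2\nu}\le C\psi_n$.

For the second, put $A(M)^2=\min(t^2,M^{-s})$ and consider

$$
M\mapsto\big\{A(M)^{r-2}\min(MA(M)^2,\,t^2\sqrt M)\big\}^{2/r}.
$$

This is a piecewise power function with breakpoints $M_1=t^{-2/s}$ and $M_2=t^{-2/(s-1/2)}$. It increases before $M_1$ and decreases after $M_2$. Its values at the breakpoints are $t^2M_1^{1/2-1/q}$ and $t^2M_2^{1/2-2/q}$, so its maximum is $t^{2-2\kappa}\le t^2n^\kappa$. There are $O(\log n)$ blocks and $2/r\le1$. The contribution to $H^2$ is therefore at most $Cn^{-1+\kappa}\log^2n$.

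*Part (ii).* Take $u_{jk}=Bk^{-s'/2}$, so that $w_m^2\ge B^4K^{-s'}$. Lemma 5 and (A.5) give the claim.

*Part (iii).* Split $\{1,\dots,mL\}$ into $m$ groups of size $L$, where now either

$$
m=L=\lfloor n^{1/(2s)}\rfloor\qquad\text{or}\qquad L=1,\quad m=\lfloor n^{1/(s-1/2)}\rfloor .
$$

Independently in each group, choose an index $k$ and a sign $\varsigma_k$ uniformly. Put $\varsigma_k=0$ at the other indices. With $\mu^2=c_1^2n^{-1}(L/m)^{1/2}$, modify $P_0$ by setting

$$
u_{1k}=\mu\varsigma_k,\qquad \alpha_{(1,k),(2,1)}=Rm^{-1/q}|\varsigma_k| .
$$

In both cases $\mu\le c_1(mL)^{-s/2}$, so the alternatives lie in $\mathcal P_q(s)$ if $c_1\le B$. They change the regression function by $\sum_k\varsigma_kh_k$, where the functions

$$
h_k=\mu\eta_{1k}(1+RBm^{-1/q}\eta_{21})
$$

are orthogonal and have a common squared norm of at most $C\mu^2$.

Put $x=2n\|h_k\|_{L^2}^2/\sigma^2$. For small $c_1$ we have $x\le1$, and the expectation in (B.4) equals

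$$
\{1+(\cosh x-1)/L\}^m\le\exp(mx^2/L)\le\exp(Cc_1^4)\le1.01 .
$$

Moreover, $nm^2\mu^2t=c_1^2m^{3/2}L^{1/2}t\to0$ because $s>4$. The interaction is at squared distance $R^2B^2m^{1-2/q}\mu^2$ from zero. The two choices of $(m,L)$ produce the two exponents in the definition of $\kappa$, and Lemma 6 completes the proof. ∎

### A.4 Proof of Theorem 4

*Part (i).* Use the prior of Sect. A.3 with $L=1$ and $q=2$. The first main effect moves by the squared distance $m\mu^2\asymp n^{-1+1/(2s-1)}$, and Lemma 6 applies.

For the estimation rate, fit $\sum_{k\le K}\hat u_{1k}\hat\eta_{1k}$ with $K=\lfloor n^{1/s'}\rfloor$. By Lemma 2, Lemma 4 and (A.1), its error is at most $C(\sqrt Kt+t+K^{(1-s')/2})$ with probability $1-o(1)$.

*Part (ii).* Keep $u$ fixed. For $k\le m=\lfloor n^{1/(s+1/2)}\rfloor$, set $\theta_{(1,k),(2,1)}=\pm\mu$ with independent uniform signs, where $\mu^2=c_1^2/(n\sqrt m)$. Both parents are nonzero, and (6) holds for small $c_1$ because $m^{s+1}\mu^2\le c_1^2$. The calculation in Sect. A.3 with $L=1$ verifies (B.4). The squared distance is $m\mu^2\asymp n^{-1+1/(2s+1)}$.

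*Part (iii).* Use one alternative to $P_0$, with $u_{1k}=c_1n^{-1/2}$ and $\alpha_{(1,k),(2,1)}=R$, where $k=\lfloor n^{1/s}\rfloor$. The expectation in (B.4) is at most $\exp(Cc_1^2)$. The squared $L^2$ norm of the kernel is $R^2B^2c_1^2/(n\tau_{1k}\tau_{21})\ge cn^{-1+a/s}$. Apply Lemma 6 with small $c_1$. ∎

## Appendix B: Some lemmas and their proofs

Lemmas 1–4 assume (A1)–(A4) and that $n$ is large. We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm on one half of the sample.

**Lemma 1** *Let $W$ be an $L^2$ limit of polynomials of degree at most four in $(\eta,\varepsilon)$, and let $\bar W$ be the average of $n$ independent copies. For $x\ge1$,*

$$
P\{|\bar W-EW|>Cx^3t\|W\|_{L^2}\}\le n^{-x}.
$$

*Proof.* For $y\ge2$, Gaussian hypercontractivity gives $\|W\|_{L^y}\le(y-1)^2\|W\|_{L^2}$ (Janson, 1997, Chapter 5). For independent centred variables, the Rosenthal inequality of Pinelis (1994, Theorem 4.1) states that

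$$
\Big\|\sum_iW_i\Big\|_{L^y}\le C\sqrt y\,\Big\|\sum_iW_i\Big\|_{L^2}+Cy\,\big\|\max_i|W_i|\big\|_{L^y}.
$$

Take $y=x\log n$, and bound the norm of the maximum by $n^{1/y}\|W-EW\|_{L^y}$. This gives

$$
\|\bar W-EW\|_{L^y}\le C(\sqrt{y/n}+y^3/n)\|W\|_{L^2}\le Cx^3t\|W\|_{L^2}.
$$

Markov's inequality at $e$ times this bound proves the lemma. ∎

Let $\varepsilon^*=Y-\sum_vu_v\eta_v$. It has bounded $L^2$ norm and, by Gaussian symmetry, is orthogonal to every $\eta_v$. For all indices $v=(j,k)$ and $v'=(j',l)$, including $j=j'$, put

$$
\Delta_{vv'}=\langle\eta_v,\eta_{v'}\rangle_n-G_{vv'},\qquad\zeta_v=\langle\varepsilon^*,\eta_v\rangle_n,\qquad\omega_k=(1+\log k/\log n)^3 .
$$

Let $\mathcal E$ be the event that, for all $v$ and $v'$,

$$
|\Delta_{vv'}|\le Ct\omega_k\omega_l,\qquad|\zeta_v|\le Ct\omega_k,\qquad\Big\|\sum_j\sum_{k>N}u_{jk}\eta_{jk}\Big\|_n^2\le C/n . \tag{B.1}
$$

Apply Lemma 1 with $x=10(\omega_k\omega_l)^{1/3}$, $x=10\omega_k^{1/3}$ and $x=10$, respectively. A union bound and (A.1) give $P(\mathcal E^c)\le Cn^{-10}$. On $\mathcal E$, we also have $\|\eta_{jl}\|_n\le C\omega_l$.

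The next lemma is a weighted version of the contraction argument of Jirak and Wahl (2023).

**Lemma 2** *On $\mathcal E$, sign the estimated eigenfunctions so that $\int\hat\phi_v\phi_v\ge0$. For $v=(j,k)$ with $k\le N$, we have $\int\hat\phi_v\phi_v>2^{-1/2}$ and $\hat\eta_v=\sum_lz^v_l\eta_{jl}$, where*

$$
\sum_l\omega_l\,|z_l^v-1_{\{l=k\}}|\le\Lambda_v .
$$

*Let $Z$ and $J$ be the matrices whose columns hold the coefficients of $\hat\eta_v$ and $\eta_v$, $k\le N$, in terms of all the true scores. Then $\|Z-J\|_{\rm op}\le CNt\log n$.*

*Proof.* Drop the index $j$. For $l\ne k$, put

$$
b_{kl}=\omega_l^2\tau_l/|\tau_k-\tau_l|,\qquad k_-=\min(k,l),\qquad k_+=\max(k,l).
$$

Summing the gaps in (A2) gives $|\tau_k-\tau_l|\ge c\min(|k-l|,k_-)k_-^{-a-1}$. Also, $\omega_l\le\{2+\log(l/k_-)\}^3$ for $k\le N$. Hence

$$
b_{kl}\le C\Big(\frac{k_-}{l}\Big)^{(a+1)/2}\frac{k_+}{|k-l|}.
$$

Since $(a+1)/2>1$, it follows that

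$$
\sum_{l\ne k}b_{kl}\le Ck\log(ek),\qquad\sup_l\sum_{k\le N,\,k\ne l}b_{kl}\le CN\log n . \tag{B.2}
$$

Let $\varphi$ be an eigenfunction of $\Sigma+h(\hat\Sigma-\Sigma)$, $h\in[0,1]$, with eigenvalue $y>0$. Put $z_l=(\tau_l/y)^{1/2}\int\varphi\phi_l$ and $|z|_\omega=\sum_l\omega_l|z_l|$. This sum is positive, and it is finite because $\sum_l\omega_l^2\tau_l<\infty$. The eigenvalue equation reads $(y-\tau_l)z_l=h\tau_l\sum_i\Delta_{li}z_i$, so

$$
|y-\tau_l||z_l|\le Ct\tau_l\omega_l|z|_\omega .
$$

Let $g=(3C_0)^{-1}k^{-a-1}$. If $|y-\tau_k|\le g$, then $|y-\tau_l|\ge\frac23|\tau_k-\tau_l|$ for $l\ne k$. Thus

$$
\omega_l|z_l|\le Ctb_{kl}|z|_\omega\qquad(l\ne k). \tag{B.3}
$$

If $|y-\tau_k|=g$, we also have $\omega_k|z_k|\le Ctk|z|_\omega$. Summing over $l$ would then give $|z|_\omega\le Ctk\log(ek)|z|_\omega$, which is impossible for large $n$.

The $k$th eigenvalue is continuous in $h$, starts at $\tau_k$, and never equals $\tau_k\pm g$. Therefore $|\hat\tau_k-\tau_k|<g\le\tau_k/3$.

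Now take $h=1$ and $\varphi=\hat\phi_k$, so that $\hat\eta_k=\sum_lz_l\eta_l$ with $z_k\ge0$. By (B.2), (B.3) and $\omega_k\le8$,

$$
\sum_{l\ne k}\omega_l|z_l|\le Ctk\log(ek)\,z_k .
$$

We have $\|\hat\eta_k\|_n=1$, $\|\eta_k\|_n=1+O(t)$ and $\|\eta_l\|_n\le C\omega_l$. The triangle inequality gives $|z_k-1|\le Ctk\log(ek)$, which proves the weighted bound. Moreover,

$$
\int\hat\phi_k\phi_k=z_k(\hat\tau_k/\tau_k)^{1/2}\ge(2/3)^{1/2}-o(1)>2^{-1/2}.
$$

Finally, (B.2) and (B.3) show that all absolute row and column sums of $Z-J$ are at most $CNt\log n$. Schur's test bounds the operator norm. ∎

**Lemma 3** *Use the signs of Lemma 2, and restrict $\hat u$ and $u$ to $k\le N$. If $C_1$ is large enough, then every fixed $x\in\mathbb R^{pN}$ satisfies*

$$
P\{|x^\top(\hat u-u)|>\lambda\|x\|_2\}\le Cn^{-10}.
$$

*Proof.* Work on $\mathcal E$. Put $G_N=J^\top GJ$ and $\zeta_N=J^\top\zeta$. The empirical Gram matrix of the estimated scores is $\hat G=Z^\top(G+\Delta)Z$.

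By (B.1) and Lemma 2, the entries of $Z^\top\Delta Z$ are $O(t)$. Together with the bound on $Z-J$, this gives $\|\hat G-G_N\|_{\rm op}\le CNt\log n$. By (A1), both $\hat G^{-1}$ and $G_N^{-1}$ are bounded.

Write $Y=\sum_{k\le N}u_v\hat\eta_v+\varrho+\varepsilon^*$, where

$$
\varrho=\sum_{k\le N}u_v(\eta_v-\hat\eta_v)+\sum_{k>N}u_v\eta_v .
$$

By Lemma 2, (A.1) and (B.1), $\|\varrho\|_n\le Ct$. The least squares coefficients of $\varrho$ therefore have Euclidean norm at most $Ct$.

The least squares coefficients of $\varepsilon^*$ are $\hat G^{-1}Z^\top\zeta$. Each entry of $Z^\top\zeta-\zeta_N$ is at most $Ct\Lambda_v$ in absolute value, and $\|\zeta_N\|_2\le C\sqrt Nt$. Hence

$$
\|\hat G^{-1}Z^\top\zeta-G_N^{-1}\zeta_N\|_2\le CN^{3/2}t^2\log n=o(t).
$$

We conclude that $\|\hat u-u-G_N^{-1}\zeta_N\|_2\le Ct$ on $\mathcal E$.

The quantity $x^\top G_N^{-1}\zeta_N$ is the empirical mean of $\varepsilon^*x^\top G_N^{-1}J^\top\eta$. This variable is centred, has degree at most three, and has $L^2$ norm at most $C\|x\|_2$. Lemma 1 completes the proof. ∎

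**Lemma 4** *With probability $1-o(1)$, we have $\|\hat u-u\|_\infty\le\lambda$ and $\|u1_{D^c}\|_r\le H$. If $q>2$, then also $E_I\le3\|u_I\|_2^2+12\lambda^2\sqrt M$ for every block $I$.*

*Proof.* For $k\le N$, the first claim follows from Lemma 3 and a union bound. For $k>N$, it follows from (A.1). Thus $|u_v|\le3\lambda$ off $D$, which settles the case $q=2$.

Let $q>2$. When $\mathcal E$ holds for both halves, the two estimates of $\phi_v$, signed as in Lemma 2, each have inner product above $2^{-1/2}$ with $\phi_v$. Their mutual inner product is then positive, so the signs of Step 2 agree with those of Lemma 2.

Apply Lemma 3 to the first half with $x=u_I$. Apply it to the second half, conditionally on the first, with $x=\hat u_I$. With probability $1-o(1)$, every block satisfies

$$
\big|\hat u_I^\top\hat u'_I-\|u_I\|_2^2\big|\le\lambda\|u_I\|_2+\lambda\|\hat u_I\|_2
\le2\lambda\|u_I\|_2+\lambda^2\sqrt M\le\tfrac12\|u_I\|_2^2+3\lambda^2\sqrt M .
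$$

Therefore

$$
\|u_I\|_2^2\le2\hat u_I^\top\hat u'_I+6\lambda^2\sqrt M\le3\|u_I\|_2^2+12\lambda^2\sqrt M .
$$

The entries of $u_{I\setminus D}$ are at most $A_I$ in absolute value. It follows that $\|u_{I\setminus D}\|_2^2\le E_I$ and $\|u_{I\setminus D}\|_r^r\le A_I^{r-2}E_I$. Sum over the blocks. The coordinates with $k>N$ add at most $\lambda$ to the $\ell_r$ norm, by (A.1). ∎

The last two lemmas adapt standard lower-bound arguments: the continuum Fano inequality (Duchi and Wainwright, 2013) and the mixture method (Ingster and Suslina, 2003).

**Lemma 5** *Fix $u$ satisfying (A3) and an integer $m\ge1$, and let $\mu^2=\min(n^{-1},R^2w_m^2m^{-2/q})$. Every estimator satisfies*

$$
P_{u,\alpha}\{d^2(\hat\gamma,\gamma)\ge cm\mu^2\}\ge9/10
$$

*for some $\alpha$ with $\|\alpha\|_q\le R$.*

*Proof.* We may assume $\mu>0$. Draw $\theta$ uniformly from $[-\mu,\mu]^m$ on the pairs with the $m$ largest products, and set it to zero elsewhere. The resulting multipliers satisfy (A4).

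The Kullback–Leibler divergence from $P_{u,0}$, for $2n$ observations, is $n\|\theta\|_2^2/\sigma^2\le m/\sigma^2$. This bounds the mutual information between $\theta$ and the data. Under independence, $d$ is the Euclidean distance between standardized coefficients. A Euclidean ball of radius $\mu\sqrt{cm}$ has prior mass at most $p_0=(3\sqrt c)^m$.

Fano's inequality bounds the probability of estimating $\theta$ within this radius by

$$
\frac{m/\sigma^2+\log2}{\log(1/p_0)},
$$

which is at most $1/10$ for small $c$. ∎

**Lemma 6** *Let a ball for some parameter, in some seminorm, be honest over a class containing $P_*$ and the alternatives $P_\varsigma$. Suppose that these distributions have the same law of $(X,\varepsilon)$, satisfying (A1), and that:*

*(a) $\varsigma$ has a prior on vectors in $\{-1,0,1\}^M$, $M\le n$, with at most $m$ nonzero entries;*

*(b) $P_\varsigma$ changes the regression function of $P_*$ by $\sum_k\varsigma_kh_k$, where the $h_k$ are orthogonal polynomials of degree at most two in $\eta$;*

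*(c) the parameter under each $P_\varsigma$ is at distance at least $d_0$ from that under $P_*$;*

*(d) for independent draws $\varsigma$ and $\varsigma'$ from the prior,*

$$
nm^2t\max_k\|h_k\|_{L^2}^2\to0,\qquad E\exp\Big(\frac{2n}{\sigma^2}\sum_k\varsigma_k\varsigma_k'\|h_k\|_{L^2}^2\Big)\le1.01 . \tag{B.4}
$$

*Then $P_*(\hat\rho\ge d_0/2)\ge1/2$ for large $n$.*

*Proof.* Given the $2n$ predictor vectors, the second moment of the likelihood ratio of the mixture to $P_*$ is

$$
E_{\varsigma,\varsigma'}\exp\Big\{\sigma^{-2}\sum_{k,l}\varsigma_k\varsigma'_l\sum_{i=1}^{2n}h_k(X_i)h_l(X_i)\Big\}.
$$

By Lemma 1, with probability $1-o(1)$, the empirical mean of every $h_kh_l$ is within $Ct\max_k\|h_k\|_{L^2}^2$ of its expectation. On this event, the exponent differs from that in (B.4) by $o(1)$, uniformly in $\varsigma$ and $\varsigma'$. The total variation distance between the mixture and $P_*$ is therefore at most $\frac12\sqrt{0.01}+o(1)=0.05+o(1)$.

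Let $\mathcal A$ be the event that $\hat\rho<d_0/2$ and the ball contains the parameter of $P_*$. On $\mathcal A$, the ball misses the parameter of every $P_\varsigma$, so $P_\varsigma(\mathcal A)\le\delta$. Hence

$$
P_*(\hat\rho<d_0/2)\le\delta+P_*(\mathcal A)\le2\delta+0.05+o(1)<1/2
$$

for large $n$. ∎
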